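\documentclass{elsarticle}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newproof{proof}{Proof}

\newcommand{\MINMAX}{\textsc{Min-Max Dissatisfaction}}
\newcommand{\MINSUM}{\textsc{Min-Sum Dissatisfaction}}
\newcommand{\atom}[2]{\langle #1,#2\rangle}

\title{Allocation with Individual Preference Graphs:\\ Tight Bounds for Treewidth and Clique-Width\\ under the Primal Pathwidth SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the allocation of $n$ indivisible items to $k$ agents, each of whom compares items by means of her own directed acyclic graph.
Chiarelli et al.\ used monadic second-order logic to minimize the total or the maximum dissatisfaction when the union of these graphs has small treewidth. We determine how far their results can be improved.
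For every fixed $k\ge2$, both problems can be solved in randomized time $((3^k-1)/2)^t\,n^{O(1)}$ if a tree decomposition of the union of width $t$ is given.
They can be solved in deterministic time $(3^k-1-k2^{k-1})^w\,n^{O(1)}$ if a clique-width expression with $w$ colors is given that distinguishes the arcs of different agents.
Under the Primal Pathwidth Strong Exponential Time Hypothesis for randomized algorithms, neither base can be lowered.
Bounded clique-width of the union alone leaves both problems NP-complete for three agents.
Finally, minimizing the maximum dissatisfaction is W[1]-hard in $k$, even if all preference graphs are directed matchings and their union has treewidth one. Assuming FPT${}\ne{}$W[1], this confirms a conjecture of Chiarelli et al.
\end{abstract}

\maketitle

\section{Introduction}

Agents who share a set of indivisible items can often compare some of the items without being able to rank them all.
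Chiarelli et al.~\cite{ind} model this by giving every agent a \emph{preference graph}, a directed acyclic graph on the items she approves of, whose arcs lead from better to worse items.
Her dissatisfaction counts the approved items for which she gets neither the item itself nor a better one.
The problems {\MINSUM} and {\MINMAX} ask for an allocation with small total and small maximum dissatisfaction, respectively.

Both problems are NP-complete for two agents~\cite[Theorem~3]{ind}.
Two of the parameters that help are the number $k$ of agents and the treewidth $t$ of the union of the preference graphs, taken together.
With respect to $k+t$, {\MINSUM} is fixed-parameter tractable and {\MINMAX} is in XP~\cite[Theorem~16 and Remark~18]{ind}.
These results come from variants of Courcelle's theorem and have no explicit dependence on $t$.
Section~6 of~\cite{ind} ends with three questions. Are there faster algorithms? Do the results extend to clique-width? Is {\MINMAX} fixed-parameter tractable in $k+t$? A negative answer to the last one is conjectured there.

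\medskip
We answer all three questions. Our main result identifies the optimal base of the exponential running time for every fixed $k\ge 2$. It is
\[
\tau_k=\frac{3^k-1}{2}\ \text{ for treewidth}\qquad\text{and}\qquad
\kappa_k=3^k-1-k2^{k-1}\ \text{ for clique-width}.
\]
For $k=2,3,4$ these numbers are $4,13,40$ and $4,14,48$.
Here the decomposition is part of the input, the algorithm for treewidth is randomized, and clique-width refers to the structure in which every arc carries the name of its agent.
Optimality holds under the Primal Pathwidth Strong Exponential Time Hypothesis (pw-SETH) of Lampis~\cite{pwseth}, taken for randomized algorithms.
Table~\ref{tab:overview} lists the results.

The values of the bases have the following explanation.
For each agent, an item in a separator is either not dominated, dominated from one side, or dominated from the other side. This suggests the base $3^k$.
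However, the item itself can be handed to one of the agents, and some of these states become redundant.
We write ``at most one agent needs this item'' as an inclusion--exclusion sum. Of its terms, $\kappa_k$ are nonzero and only $\tau_k$ are odd.
The odd terms suffice for treewidth. For clique-width the states have to be closed under union, which holds for the nonzero terms.
Two versions of one gadget show that, under the pw-SETH, no further saving is possible in either case.

\begin{table}[htb]
\renewcommand{\arraystretch}{1.4}
\centering\small
\begin{tabular}{|p{3.3cm}|p{3.1cm}|p{4.2cm}|}
\hline
Parameter & Algorithm & Lower bound\\
\hline
treewidth $t$,\newline fixed $k\ge2$ & $\tau_k^{t}\,n^{O(1)}$, randomized\newline (Thm~\ref{th:tw}) & no $(\tau_k-\varepsilon)^t n^{O(1)}$\newline under pw-SETH (Thm~\ref{th:lower})\\
\hline
clique-width $w$ of the instance, fixed $k\ge2$ & $\kappa_k^{w}\,n^{O(1)}$\newline (Thm~\ref{th:cw}) & no $(\kappa_k-\varepsilon)^w n^{O(1)}$\newline under pw-SETH (Thm~\ref{th:lower})\\
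\hline
clique-width of the\newline union graph & & paraNP-hard for $k=3$,\newline W[1]-hard for $k=2$ (Thm~\ref{th:union})\\
\hline
$k+t$, Min-Max only & XP~\cite{ind} & W[1]-hard for $t=1$ (Thm~\ref{th:w1})\\
\hline
\end{tabular}
\caption{Overview of results. The first three rows apply to both objectives. In the first two rows a decomposition is given with the input, and the degree of the polynomial may depend on $k$ for the Min-Max objective.}
\label{tab:overview}
\end{table}

\paragraph{Related work}
The follow-up papers~\cite{commonmax,commonsum} treat agents with a common preference graph. For individual graphs of bounded treewidth they refer to the algorithms of~\cite{ind}, and we know of no later improvement or matching lower bound.

Optimal bases for treewidth were first established by Lokshtanov, Marx, and Saurabh~\cite{lms}. Our main reduction uses their layout in rows and columns and their grouping of variables, together with code words of constant weight as in, e.g., Focke et al.~\cite{focke}.
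A result of the same shape as ours is known for $k$-\textsc{Coloring}, where the bases are $k$ for treewidth~\cite{lms} and $2^k-2$ for clique-width~\cite{coloring}.
Changing states by inclusion--exclusion is a known technique for domination problems~\cite{vanrooij,bodlaender}.
The use of cancellation modulo two comes from Cut\&Count~\cite{cutcount}, and Cygan, Kratsch, and Nederlof~\cite{ckn} paired it with a matching lower bound for Hamiltonicity.
Our contribution lies in the two state spaces and in the gadgets that attain their sizes.

Many bounds of this kind were originally proved under the Strong Exponential Time Hypothesis. A refutation of the Exponential Time Hypothesis, and hence of its strong form, has recently been announced~\cite{ethfalse}. We use neither of these two hypotheses.
The pw-SETH concerns formulas that may have far more variables than their width, and to our knowledge it remains open.

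\bigskip
Section~\ref{sec:framework} fixes the notation.
Section~\ref{sec:algo} gives the two algorithms and Section~\ref{sec:lower} the matching lower bounds.
Section~\ref{sec:union} deals with the clique-width of the union graph, and Section~\ref{sec:matching} with the conjecture.

\section{Formal framework}\label{sec:framework}

An instance consists of a set $K=\{1,\dots,k\}$ of agents, a set $V$ of $n$ items, a directed acyclic graph $G_i=(V_i,A_i)$ with $V_i\subseteq V$ for each $i\in K$, and an integer $d$.
We write $K(v)=\{i\in K\mid v\in V_i\}$ and discard all items with $K(v)=\emptyset$.
An \emph{allocation} $\pi$ consists of pairwise disjoint sets $\pi(i)\subseteq V_i$.
Agent $i$ \emph{owns} the items in $\pi(i)$. She \emph{dominates} $v\in V_i$ if $G_i$ has a path, possibly of length zero, from an item she owns to $v$.
Her \emph{dissatisfaction} $\delta_\pi(i)$ is the number of items in $V_i$ that she does not dominate.

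\medskip\noindent{\MINSUM}: Is there an allocation $\pi$ such that $\sum_{i\in K}\delta_\pi(i)\le d$?

\medskip\noindent{\MINMAX}: Is there an allocation $\pi$ such that $\max_{i\in K}\delta_\pi(i)\le d$?

\medskip
The \emph{union graph} is $G=(V,\bigcup_{i\in K}A_i)$. Tree and path decompositions refer to its underlying undirected graph.
A \emph{directed matching} is a directed graph in which every vertex is incident with exactly one arc.
For parameterized complexity, nice tree decompositions, and the Schwartz--Zippel lemma, see~\cite{book}.

Clique-width~\cite{co} extends to instances in the usual way for graphs with labelled arcs.
A \emph{$w$-expression} builds the graphs $G_1,\dots,G_k$ from items with colors in $\{1,\dots,w\}$ by four operations:
\begin{itemize}
\item create a new item $v$ with a given color and a given set $K(v)$;
\item take the disjoint union of two structures;
\item change color $a$ to color $b$;
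\item for an agent $i$ and colors $a\ne b$, add to $A_i$ all arcs from items of color $a$ to items of color $b$.
\end{itemize}
The expression is \emph{linear} if one operand of every union is a single item.
The \emph{clique-width of the instance} is the least $w$ for which a $w$-expression exists.
The clique-width of the directed graph $G$ is defined in the same way, with a single arc set.
Decompositions and expressions given in the input are assumed to have size polynomial in $kn$.

The \emph{primal graph} of a CNF formula has the variables as vertices, two of them being adjacent if they occur in a common clause.

\medskip\noindent\textbf{pw-SETH}~\cite{pwseth}. For no $\varepsilon>0$ is there an algorithm that, given a 3-CNF formula $\Phi$ and a path decomposition of its primal graph of width $p$, decides satisfiability in time $(2-\varepsilon)^p|\Phi|^{O(1)}$.

\medskip\noindent
We take this hypothesis to include randomized algorithms with bounded error. Our reductions are deterministic, so its deterministic version suffices to exclude deterministic algorithms.

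\section{Algorithms with few states}\label{sec:algo}

We first replace paths by a local condition.
A \emph{configuration} $D$ assigns to each item $v$ a nonempty set $D(v)\subseteq K(v)$.
The \emph{claimants} of $v$ are the agents in
\[
C_D(v)=\{i\in D(v)\mid \text{there is no arc }(u,v)\in A_i\text{ with }i\in D(u)\}.
\]
The configuration is \emph{feasible} if every item has at most one claimant. Its \emph{cost} for agent $i$ is the number of items $v\in V_i$ with $i\notin D(v)$.

\begin{lemma}\label{lem:conf}
Let $d_1,\dots,d_k$ be integers. There is an allocation $\pi$ with $\delta_\pi(i)\le d_i$ for all $i$ if and only if there is a feasible configuration of cost at most $d_i$ for all $i$.
\end{lemma}

\begin{proof}
Given $\pi$, we may assume that every item is owned, as additional items do not increase dissatisfaction.
Let $D(v)$ be the set of agents who dominate $v$. This set is nonempty, the cost for $i$ is $\delta_\pi(i)$, and only the owner of $v$ can be a claimant of $v$.

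Conversely, given a feasible configuration $D$, give each item to its claimant if it has one. By induction along a topological order of $G_i$, agent $i$ dominates every item $v$ with $i\in D(v)$.\qed
\end{proof}

Take variables $x_i$ for $i\in K$ and $y_{v,i}$ for $v\in V_i$, and set
\[
P=\sum_{D\text{ feasible}}\ \prod_{v\in V}\ \prod_{i\in K(v)\setminus D(v)}x_i\,y_{v,i}.
\]
In the term of $D$, the exponent of $x_i$ is the cost for agent $i$, and the $y$-variables determine $D$.

A \emph{state} is a pair $(D,R)$ with $R\subseteq D\subseteq K$ and $D\neq\emptyset$. Its \emph{weight} at item $v$ is
\[
\omega_v(D,R)=(-1)^{|R|}\,(1-|R|)\prod_{i\in K(v)\setminus D}x_i\,y_{v,i}
\]
if $D\subseteq K(v)$, and zero otherwise.
Let $\sigma$ assign states $\sigma(v)=(D(v),R(v))$ to some of the items. We call $\sigma$ \emph{consistent} if there are no agent $i$ and arc $(u,v)\in A_i$ between these items such that $i\in D(u)\cap R(v)$.

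\begin{lemma}\label{lem:identity}
We have $P=\sum_\sigma\prod_{v\in V}\omega_v(\sigma(v))$, where $\sigma$ ranges over the consistent assignments of states to all items.
\end{lemma}

\begin{proof}
Let $C$ be a finite set. The sum $\sum_{R\subseteq C}(-1)^{|R|}$ is $1$ if $C=\emptyset$ and $0$ otherwise.
The sum $-\sum_{R\subseteq C}(-1)^{|R|}|R|$ is $1$ if $|C|=1$ and $0$ otherwise. Hence
\begin{equation}\label{eq:ie}
\sum_{R\subseteq C}(-1)^{|R|}(1-|R|)=\begin{cases}1&\text{if }|C|\le1,\\0&\text{otherwise.}\end{cases}
\end{equation}
Fix a configuration $D$. An assignment with first components $D(v)$ is consistent exactly if $R(v)\subseteq C_D(v)$ for all $v$. We can therefore sum over the sets $R(v)$ independently and apply~\eqref{eq:ie} to each item.\qed
\end{proof}

The weight of a state vanishes if $|R|=1$, and it vanishes modulo two whenever $|R|$ is odd.
The numbers of states with $|R|\ne1$ and with $|R|$ even are, respectively,
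\begin{equation}\label{eq:count}
\sum_{s=1}^k\binom ks(2^s-s)=\kappa_k\qquad\text{and}\qquad\sum_{s=1}^k\binom ks2^{s-1}=\tau_k.
\end{equation}

\begin{theorem}\label{th:tw}
Given a tree decomposition of the union graph of width $t$, {\MINSUM} can be solved in time $\tau_k^{t+1}(kn)^{O(1)}$ and {\MINMAX} in time $\tau_k^{t+1}(n+1)^{O(k)}$.
The algorithms are randomized. They reject every no-instance and accept every yes-instance with probability at least $3/4$.
With $\kappa_k$ in place of $\tau_k$, the bounds hold for deterministic algorithms.
\end{theorem}

\begin{proof}
Let $\mathbb F$ be the smallest field of characteristic two with at least $4kn$ elements. Substitute independent, uniformly random elements of $\mathbb F$ for the $y$-variables. For {\MINSUM}, also replace all $x_i$ by one variable $x$.
We compute the resulting polynomial by Lemma~\ref{lem:identity}, using only the $\tau_k$ states with $|R|$ even.

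Make the decomposition nice, with empty bags at the root and the leaves. For a node $z$ with bag $B_z$, let $U_z$ be the set of items in the bags at or below $z$.
For an assignment $\sigma$ of states to $B_z$, let $T_z(\sigma)$ be the sum of $\prod_{v\in U_z\setminus B_z}\omega_v(\sigma'(v))$ over all consistent extensions $\sigma'$ of $\sigma$ to $U_z$.
At a leaf the only entry is $1$.
When an item is introduced, we copy the entry of the child if $\sigma$ is consistent and write zero otherwise.
When an item $v$ is forgotten, we sum over its states, multiplying each entry by the weight of that state at $v$.
At a join node we multiply the two tables entry by entry.
The root holds $P$ after the substitution.

This takes $\tau_k^{t+1}(kn)^{O(1)}$ operations on polynomials. These have one variable and degree at most $kn$ for {\MINSUM}, and $k$ variables of degree at most $n$ each for {\MINMAX}.

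We accept if some monomial whose exponents respect the bound $d$ has a nonzero coefficient.
Before the substitution, each coefficient is a sum of distinct monomials in $y$ of degree at most $kn$, one for each feasible configuration of the corresponding cost.
If this sum is nonempty, it evaluates to zero with probability at most $1/4$ by the Schwartz--Zippel lemma. Lemma~\ref{lem:conf} now gives correctness.

For the deterministic version, set all $y$-variables to $1$ and compute over the integers, using the $\kappa_k$ states with $|R|\ne1$. All numbers have $(kn)^{O(1)}$ bits.\qed
\end{proof}

\begin{theorem}\label{th:cw}
Given a $w$-expression of the instance, {\MINSUM} can be solved deterministically in time $\kappa_k^{w+1}(kn)^{O(1)}$ and {\MINMAX} in time $\kappa_k^{w+1}(n+1)^{O(k)}$.
\end{theorem}

\begin{proof}
We again compute $P$ over the integers, with all $y$-variables set to $1$ and, for {\MINSUM}, with all $x_i$ identified.
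Let $\Sigma$ be the set of states with $|R|\neq1$, ordered by componentwise inclusion.
If a union of sets has size one, then so does one of the sets. Hence $\Sigma$ is closed under componentwise union.

Let $e$ be a subexpression and let $\Lambda_e$ be the set of colors present in its result. For $f\colon\Lambda_e\to\Sigma$, let $T_e(f)$ be the sum of $\prod_v\omega_v(\sigma(v))$ over all assignments $\sigma$ of states from $\Sigma$ to the items of $e$ with two properties:
$\sigma$ is consistent with respect to the arcs added in $e$, and for each $a\in\Lambda_e$ the union of the states of the items of color $a$ is $f(a)$.
For the whole expression, the entries sum to $P$ by Lemma~\ref{lem:identity}.

The table of a single item consists of its weights.
When a color is changed, each old entry is added to the new entry obtained by renaming the color or by taking the union of the two states concerned.
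Suppose arcs from color $a$ to color $b$ are added to $A_i$, both colors being present. An assignment becomes inconsistent exactly if $i$ lies in the first component of $f(a)$ and in the second component of $f(b)$. We set these entries to zero.

For a disjoint union $e$ of $e_1$ and $e_2$, define $\widehat T_e(f)=\sum_{f'\le f}T_e(f')$.
This is the sum over the consistent assignments in which every item of color $a$ has a state at most $f(a)$. Therefore
\[
\widehat T_e(f)=\widehat T_{e_1}(f|_{\Lambda_{e_1}})\cdot\widehat T_{e_2}(f|_{\Lambda_{e_2}}).
\]
The map $T\mapsto\widehat T$ applies one unitriangular $\kappa_k\times\kappa_k$ matrix in each coordinate. So it and its inverse can be evaluated coordinate by coordinate with $O(|\Lambda_e|\,\kappa_k^{w+1})$ additions and subtractions.
All integers have $(kn)^{O(1)}$ bits, and the answer is read off from $P$ by Lemma~\ref{lem:conf}.\qed
\end{proof}

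\begin{remark}
{\MINMAX} is also fixed-parameter tractable in $d+k+t$~\cite[Theorem~17]{ind}. This result needs no width parameter at all.
If no item is a source of two preference graphs, every agent can take all her sources.
Otherwise, some item $v$ is a source for two agents, and one of them will not own it. Branch on which one, delete $v$ from her graph, and charge her one unit.
After more than $kd$ charges some agent exceeds $d$, so the running time is $2^{kd}(kn)^{O(1)}$.
\end{remark}

\section{Matching lower bounds}\label{sec:lower}

Throughout this section $k\ge2$ is fixed. We show that the two bases are optimal, already for path decompositions and linear expressions.

\begin{theorem}\label{th:lower}
Assume the pw-SETH, and let $k\ge2$ and $0<\varepsilon<1$. Neither {\MINSUM} nor {\MINMAX} with $k$ agents can be solved
\begin{enumerate}[(a)]
\item in time $(\tau_k-\varepsilon)^t\,n^{O(1)}$, given a path decomposition of the union graph of width $t$, or
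\item in time $(\kappa_k-\varepsilon)^w\,n^{O(1)}$, given a linear $w$-expression of the instance.
\end{enumerate}
\end{theorem}

The proof has two ingredients. The first lets us impose hard constraints, and it extends the clause items of~\cite[Theorem~3]{ind}. The second is a gadget that passes one of $\tau_k$ messages through a single item, or one of $\kappa_k$ messages through a single color.

\medskip
Let $H_1,\dots,H_k$ be preference graphs on subsets of an item set $W$.
An \emph{atom} is a pair $\atom iv$ with $v\in V(H_i)$. It \emph{holds} under an allocation if $i$ dominates $v$.
A \emph{demand} is a set of atoms that involves at most two different agents. It is \emph{met} if at least one of its atoms holds.
The graphs together with a list of demands form a \emph{system}, which is \emph{solvable} if some allocation meets all demands.

We turn a system into an instance as follows. Let $d=k|W|$ and $M=kd+1$.
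For each demand, choose two distinct agents that include all agents of the demand, and add $M$ new items, called \emph{checkers}, to their two graphs.
For every atom $\atom iv$ of the demand, add arcs from $v$ to these $M$ checkers in the graph of agent $i$.

\begin{lemma}\label{lem:demand}
If the system is solvable, the instance has an allocation with total dissatisfaction at most $d$. Otherwise, every allocation has total dissatisfaction at least $M$, and hence maximum dissatisfaction greater than $d$.
\end{lemma}

\begin{proof}
Checkers are sinks, so they have no effect on the domination of $W$.
If an atom $\atom iv$ of a demand holds, then $i$ dominates all checkers of the demand, and we give them to the other chosen agent.
When all demands are met, only items of $W$ cause dissatisfaction, at most $k|W|$ in total.
If a demand is not met, each of its $M$ checkers is dominated by at most one of the two chosen agents, namely by its owner.\qed
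\end{proof}

\medskip
We now describe the gadget, called a \emph{link}, in a \emph{narrow} and a \emph{wide} version.
A link contains \emph{ports}, which are items that belong to all $k$ graphs. The narrow link has one port, and the wide link has $k$ ports $v_1,\dots,v_k$.
For each agent $i$, the graph $H_i$ also contains
\begin{itemize}
\item for each port $v$, a \emph{left switch} $\ell_{v,i}$ with the arc $(\ell_{v,i},v)$, and
\item one \emph{right switch} $r_i$ with arcs to all ports.
\end{itemize}
Let $\bar\imath=2$ if $i=1$, and $\bar\imath=1$ otherwise. Each of these switches $z$ of agent $i$ is also an isolated vertex of $H_{\bar\imath}$, and it belongs to no third graph.
We say that $z$ is \emph{off} if $\atom{\bar\imath}z$ holds. In that case $i$ does not own $z$.
Note that $i$ dominates a port $v$ exactly if she owns one of $v$, $\ell_{v,i}$, and $r_i$.

The \emph{messages} of a link are pairs $(D,R)$ with $R\subsetneq D\subseteq K$, as follows.
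Each message names a \emph{receiver} $o(v)\in D\setminus R$ for every port $v$.
\begin{itemize}
\item For the narrow link, $(D,R)$ is a message if $\min D\notin R$. The receiver of the port is $\min D$.
\item For the wide link, $(D,R)$ is a message if $|D\setminus R|\ge2$ or $D\setminus R=\{\min D\}$. We set $o(v_j)=j$ if $j\in D\setminus R$, and $o(v_j)=\min(D\setminus R)$ otherwise.
\end{itemize}
A set $D$ of size $s\ge1$ occurs in $2^{s-1}$ messages of the narrow link and in $2^s-s$ messages of the wide link. By~\eqref{eq:count}, the two links have $\tau_k$ and $\kappa_k$ messages.

A message $\mu=(D,R)$ has the following \emph{left requirements}:
\begin{enumerate}[(L1)]
\item $i$ dominates $v$, for every $i\in D$ and every port $v$;
\item $\ell_{v,i}$ is off, for every port $v$ and every $i\notin D\setminus(R\cup\{o(v)\})$.
\end{enumerate}
Its \emph{right requirements} are:
\begin{enumerate}[(R1)]
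\item $i$ dominates at least one port, for every $i\in D$;
\item $r_i$ is off, for every $i\notin R$.
\end{enumerate}
Each single requirement is a demand that involves only one agent. A right requirement mentions either all ports of the link or none.
Define the \emph{potential} of $\mu$ as $\varphi(\mu)=k|R|-|D|$.

\begin{lemma}\label{lem:link}
The following holds for both links.
\begin{enumerate}[(i)]
\item For every message, some allocation meets all its left and right requirements.
\item If an allocation meets the left requirements of $\mu$ and the right requirements of $\mu'\neq\mu$, then $\varphi(\mu)<\varphi(\mu')$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), give each port to its receiver. Give a switch of agent $i$ to $\bar\imath$ if it is required to be off, and to $i$ otherwise.
An agent $i\in D$ then dominates a port $v$ through $r_i$ if $i\in R$, through $v$ itself if $i=o(v)$, and through $\ell_{v,i}$ in all other cases.

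For (ii), let $\mu=(D,R)$ and $\mu'=(D',R')$, and let $o$ denote the receivers of $\mu$. Consider a port $v$.
The $|R|+1$ agents in $R\cup\{o(v)\}$ dominate $v$ by (L1), and their left switches at $v$ are off by (L2).
By (R2), each of them therefore belongs to $R'$ or owns $v$. As $v$ has at most one owner,
\begin{equation}\label{eq:port}
|R'\cap(R\cup\{o(v)\})|\ge|R|.
\end{equation}
If $|R'|>|R|$, then $\varphi(\mu')-\varphi(\mu)\ge k-(k-1)>0$ and we are done.

So assume $|R'|=|R|$. By~\eqref{eq:port}, for every port $v$ we have
\begin{equation}\label{eq:subset}
R'\subseteq R\cup\{o(v)\}\subseteq D,
\end{equation}
and the one agent of $R\cup\{o(v)\}$ outside $R'$ owns $v$.
Thus an agent outside $D$ owns no port. Her left switches are off by (L2), and her right switch is off by (R2) and~\eqref{eq:subset}. Hence she dominates no port, and (R1) gives $D'\subseteq D$.
If $D'\ne D$, then $\varphi(\mu)<\varphi(\mu')$.

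It remains to show that $D'=D$ forces $R'=R$, contrary to $\mu'\ne\mu$.
In the narrow link, $R'$ does not contain the receiver $\min D$, so~\eqref{eq:subset} gives $R'\subseteq R$.
In the wide link with $|D\setminus R|\ge2$, two ports have different receivers, so~\eqref{eq:subset} again gives $R'\subseteq R$.
In the wide link with $|D\setminus R|=1$, both $R$ and $R'$ equal $D\setminus\{\min D\}$.
Since $|R'|=|R|$, we obtain $R'=R$ in all cases.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:lower}]
We use narrow links and $c=\tau_k$ for (a), and wide links and $c=\kappa_k$ for (b).

\smallskip\noindent\emph{The code.}
Choose $q$ so large that $(c-\varepsilon)^q<c^q/(2(k^2q+1))$.
Potentials are integers between $-k$ and $k^2-k$, so the total potential of a sequence of $q$ messages takes at most $k^2q+1$ values.
Hence there is a set $\mathcal C$ of at least $c^q/(k^2q+1)$ such sequences with the same total potential.
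Let $s=\lfloor\log_2|\mathcal C|\rfloor$. Then $2^s>(c-\varepsilon)^q>1$, and so
\begin{equation}\label{eq:eta}
(c-\varepsilon)^q=2^{(1-\eta)s}\qquad\text{for some }0<\eta<1.
\end{equation}
The numbers $q$, $s$, and $\eta$ depend only on $k$ and $\varepsilon$.

\smallskip\noindent\emph{The system.}
Let $\Phi$ be a 3-CNF formula with a path decomposition $X_1,\dots,X_m$ of width $p$, where $m$ is polynomial in $|\Phi|$.
By repeating bags, we may assign every clause to a bag containing its variables so that each bag receives at most one clause.
The variables occupy intervals of bags, so they can be greedily partitioned into $p+1$ classes, each meeting every bag at most once.
By merging classes we obtain a partition into $g=\lceil(p+1)/s\rceil$ groups $Y_1,\dots,Y_g$ such that each set $X_{j,h}=X_j\cap Y_h$ has size at most $s$.

For $j<m$ and $h\le g$, fix an injection from the truth assignments of $X_{j,h}\cap X_{j+1,h}$ into $\mathcal C$.
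If $\alpha$ is an assignment of $X_{j,h}$ or of $X_{j+1,h}$, we write $\gamma_{j,h}(\alpha)\in\mathcal C$ for the image of its restriction.

For all $j\le m$ and $h\le g$ and every assignment $\alpha$ of $X_{j,h}$, create a \emph{selector} $z_{j,h,\alpha}$. It is an isolated vertex of $H_1$ and of $H_2$.
For all $j<m$ and $h\le g$, create $q$ disjoint links $L_{j,h,1},\dots,L_{j,h,q}$. The demands are the following.
\begin{enumerate}[(D1)]
\item For all $j$ and $h$, the set of all atoms $\atom1{z_{j,h,\alpha}}$.
\item For every link $L_{j,h,u}$, every assignment $\alpha$ of $X_{j,h}$, and every left requirement $Q$ of the message $\gamma_{j,h}(\alpha)_u$ in this link, the set $Q\cup\{\atom2{z_{j,h,\alpha}}\}$.
\item For every link $L_{j,h,u}$, every assignment $\alpha$ of $X_{j+1,h}$, and every right requirement $Q$ of the message $\gamma_{j,h}(\alpha)_u$ in this link, the set $Q\cup\{\atom2{z_{j+1,h,\alpha}}\}$.
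\item For every bag $X_j$ with a clause, the set of all atoms $\atom1{z_{j,h,\alpha}}$ such that $\alpha$ makes a literal of the clause true.
\end{enumerate}
Each demand involves at most two agents. Let $\mathcal I$ be the instance obtained from this system. It can be constructed in polynomial time.

\smallskip\noindent\emph{Correctness.}
Suppose that $\Phi$ has a satisfying assignment. Give the selectors of its restrictions to agent~1 and all other selectors to agent~2.
This meets (D1), (D4), and those demands in (D2) and (D3) whose selector goes to agent~2.
For each link, the remaining demands refer to one and the same message, and Lemma~\ref{lem:link}(i) lets us meet them.

Conversely, suppose that an allocation meets all demands. Call $\alpha$ \emph{selected} at $(j,h)$ if agent~1 owns $z_{j,h,\alpha}$. In that case $\atom2{z_{j,h,\alpha}}$ does not hold.
Let $\alpha$ be selected at $(j,h)$ and $\alpha'$ at $(j+1,h)$.
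By (D2) and (D3), the link $L_{j,h,u}$ meets the left requirements of $\gamma_{j,h}(\alpha)_u$ and the right requirements of $\gamma_{j,h}(\alpha')_u$, for every $u$.
The two sequences have the same total potential, so they are equal by Lemma~\ref{lem:link}(ii). Hence $\alpha$ and $\alpha'$ agree on their common variables.

By (D1) we can pick one selected assignment at every pair $(j,h)$. By (D4) we can do this so that, for each bag with a clause, one of the assignments picked for that bag satisfies the clause.
Every variable occupies consecutive bags, so the picked assignments combine to a satisfying assignment of $\Phi$.
By Lemma~\ref{lem:demand}, for either objective, $\mathcal I$ is a yes-instance if and only if $\Phi$ is satisfiable.

\smallskip\noindent\emph{The width.}
Let $P_{j,h}$ be the set of ports of $L_{j,h,1},\dots,L_{j,h,q}$, with $P_{0,h}=P_{m,h}=\emptyset$.
Let $Z_{j,h}$ consist of the selectors $z_{j,h,\alpha}$, the left switches of the links $L_{j,h,u}$, and the right switches of the links $L_{j-1,h,u}$.
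Let $S_j$ be the set of selectors in the demand (D4) of $X_j$, if there is one, and $S_j=\emptyset$ otherwise.
The sets $Z_{j,h}$ have constant size. So do the sets $S_j$, since a clause meets at most three groups.
Arrange the sets
\[
B_{j,h}=\bigcup_{h'\le h}P_{j,h'}\ \cup\ \bigcup_{h'\ge h}P_{j-1,h'}\ \cup\ Z_{j,h}\ \cup\ S_j
\]
in lexicographic order of $(j,h)$. Every item of the system lies in consecutive sets, and every arc leaving a switch in $Z_{j,h}$ has both ends in $B_{j,h}$.
We attach to step $(j,h)$ the demands (D1)--(D3) whose selectors lie in $Z_{j,h}$, and to step $(j,1)$ the demand (D4) of $X_j$. All items of a demand then lie in the set of its step.

For (a), we have $|B_{j,h}|\le gq+O(1)$. After $B_{j,h}$, insert a bag $B_{j,h}\cup\{z\}$ for each checker $z$ of a demand attached to this step. This gives a path decomposition of the union graph of $\mathcal I$ of width $gq+O(1)$.

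For (b), we reserve one spare color and one color for finished items, and perform the following operations in step $(j,h)$.
\begin{enumerate}
\item Create the items of $B_{j,h}$ that do not exist yet, with distinct unused colors. Add the arcs from the switches in $Z_{j,h}$ to the ports.
\item For each checker of a demand attached to this step, create it with the spare color, add its incoming arcs, and recolor it as finished.
\item For each link $L_{j,h,u}$, merge the colors of its $k$ ports into one. Recolor as finished all items that lie in no later set.
\end{enumerate}
After the ports of a link have been merged, the only missing arcs incident with them come from its right switches or lead to checkers of (D3).
In each preference graph, such a switch or checker is adjacent to all ports of the link or to none. Hence these arcs can still be added.
We obtain a linear expression of $\mathcal I$ with $gq+O(1)$ colors.

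\smallskip\noindent\emph{The running time.}
We have $sg\le p+s$. By~\eqref{eq:eta}, an algorithm as in (a) or (b) would decide $\Phi$ in time
\[
(c-\varepsilon)^{gq+O(1)}\,|\Phi|^{O(1)}\le 2^{(1-\eta)p+O(1)}\,|\Phi|^{O(1)},
\]
contradicting the pw-SETH.\qed
\end{proof}

\begin{remark}
For a fixed integer $\rho$, we may take $M=\rho kd+1$ in Lemma~\ref{lem:demand} without changing the widths. Hence Theorem~\ref{th:lower} also holds for approximating either objective within any constant factor.
\end{remark}

\section{Clique-width of the union graph}\label{sec:union}

For treewidth it does not matter which agent an arc belongs to. For clique-width it does, and Theorem~\ref{th:cw} has no analogue for the union graph unless FPT${}={}$W[1].

\begin{theorem}\label{th:union}
{\MINSUM} and {\MINMAX} are
\begin{enumerate}[(a)]
\item NP-complete for $k=3$, even if the union graph is a transitive tournament and thus has clique-width at most two;
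\item W[1]-hard for $k=2$ with respect to the clique-width of the union graph.
\end{enumerate}
\end{theorem}

\begin{proof}
A CNF formula gives a system for two agents. Its items are the variables, isolated in both graphs. Every clause becomes a demand, with the atom $\atom1x$ for a literal $x$ and $\atom2x$ for a literal $\bar x$.
The system is solvable exactly if the formula is satisfiable, and Lemma~\ref{lem:demand} turns it into an equivalent instance of either problem.

For (a), membership in NP is clear. Add a third agent and an item $z$ approved only by her. Her graph is the transitive tournament that lists first $z$, then the variables, and then the checkers. It contains all arcs of the other two agents.
By taking $z$ she has dissatisfaction zero, so the answer is unchanged.

For (b), we reduce from \textsc{Multicolored Clique} with $r$ classes, which is W[1]-hard in $r$~\cite{book}.
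After adding isolated vertices, all classes have the same size $2^s$ with $s\ge1$. Identify class $a$ with the truth assignments of a set $Y_a$ of $s$ new variables.
For every nonadjacent pair of vertices from classes $a\ne b$, take the clause on all variables of $Y_a\cup Y_b$ that is falsified exactly by this pair.
The formula is satisfiable if and only if a multicolored clique exists.
In the union graph, the in-neighborhood of every checker is a set $Y_a\cup Y_b$, and there are no other arcs.
We can build this graph with one color for each $Y_a$ and two colors for the checkers, so its clique-width is at most $r+2$.\qed
\end{proof}

\section{Directed matchings whose union consists of paths}\label{sec:matching}

For the Min-Max objective, the degree of the polynomial in Theorem~\ref{th:tw} grows with $k$. We show that this cannot be avoided unless FPT${}={}$W[1], as conjectured in~\cite{ind}.
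We use the following problem, which Ganian, Klute, and Ordyniak~\cite{gko} proved W[1]-hard with respect to $r$.

\medskip\noindent\textsc{Multidimensional Subset Sum}:

\noindent\textbf{Input:} Vectors $u_1,\dots,u_N\in\mathbb N_0^r$ and a target $u^*\in\mathbb N_0^r$, all written in unary.

\noindent\textbf{Question:} Do some of the vectors $u_1,\dots,u_N$ sum to $u^*$?

\begin{theorem}\label{th:w1}
{\MINMAX} is W[1]-hard with respect to $k$, even if each $G_i$ is a directed matching and the underlying undirected graph of their union is a disjoint union of paths.
\end{theorem}

\begin{proof}
Write $|u|$ for the sum of the entries of $u$. We may assume that no $u_j$ is zero and that $|u^*|\le\sum_j|u_j|$.
We use $k=r+2$ agents, numbered $0,1,\dots,r+1$ in this proof.
Give agent $0$ the weight $\lambda_0=1$ and every other agent $i$ the weight $\lambda_i=2$.
The instance is a disjoint union of gadgets, and we first determine how each gadget can minimize its contribution to the \emph{weighted dissatisfaction} $\sum_i\lambda_i\delta_\pi(i)$.

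\smallskip\noindent\emph{Vector gadgets.}
Let $u$ be one of the input vectors and let $L=|u|$. Choose a sequence $p_1,\dots,p_L$ in which each $i\in\{1,\dots,r\}$ occurs as often as the $i$th entry of $u$ indicates.
The gadget has items $a_1,\dots,a_L$, $b_0,\dots,b_L$, $c$, $c'$ and the arcs
\[
(a_j,b_j)\in A_{p_j},\quad (a_j,b_{j-1})\in A_{r+1}\quad(1\le j\le L),\qquad (b_0,c),\,(b_L,c')\in A_0.
\]
The arcs of each agent are disjoint, and together they form the path $c,b_0,a_1,b_1,\dots,a_L,b_L,c'$.

Say that an arc is \emph{served} by its tail if its agent owns the tail, and by its head if she owns only the head. Each item serves at most one arc.
Let the \emph{price} of each $a_j$ be $3$, that of each $b_j$ be $1$, and that of $c$ and $c'$ be $0$.
An arc of agent $i$ contributes $2\lambda_i$ to the weighted number of dominated items if it is served by its tail, and $\lambda_i$ if it is served by its head.
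In all four cases this is one plus the price of the serving item. An arc that is not served contributes nothing.
The weighted number of dominated items is therefore at most
\[
(2L+2)+3L+(L+1)=6L+3.
\]
Equality holds exactly if every arc is served and all items $a_j$ and $b_j$ serve an arc.

In that case exactly one of $c$ and $c'$ serves no arc, and this determines the serving items along the whole path.
If $c$ serves no arc, the dissatisfaction profile of the gadget is $(1,u,0)$. If $c'$ serves no arc, it is $(1,\mathbf 0,L)$.
Both profiles are attainable. So they are the only profiles of minimum weighted dissatisfaction, and this minimum is $2L+1$.

\smallskip\noindent\emph{Padding gadgets.}
For an agent $i$, choose an agent $j\notin\{0,i\}$. A padding gadget for $i$ has four items $e_1,\dots,e_4$ and the arcs $(e_2,e_1),(e_3,e_4)\in A_i$ and $(e_2,e_3)\in A_j$, which form a path.
If $j$ owns $e_2$, she has dissatisfaction $0$ and $i$ has dissatisfaction at least $1$. Equality is reached by giving $e_1$ and $e_3$ to $i$.
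If $j$ does not own $e_2$, then either she has dissatisfaction $2$, or she owns $e_3$ and both agents have dissatisfaction at least $1$.
Hence the minimum weighted dissatisfaction is $\lambda_i$, and the only profile attaining it charges one unit to $i$ and nothing to the others.

\smallskip\noindent\emph{The instance.}
Let
\[
(\theta_0,\dots,\theta_{r+1})=\Bigl(N,\ u^*,\ \sum_j|u_j|-|u^*|\Bigr)\qquad\text{and}\qquad d=\max_i\theta_i.
\]
Take a vector gadget for each $u_j$, and $d-\theta_i$ padding gadgets for each agent $i$. The size of this instance is polynomial because the input is unary.
Since $\sum_j(2|u_j|+1)=\sum_i\lambda_i\theta_i$, the minima of all gadgets add up to $d\sum_i\lambda_i$.

If every agent has dissatisfaction at most $d$, then every gadget attains its minimum and every agent has dissatisfaction exactly $d$.
The vector gadgets then contribute exactly $\theta_i$ to agent $i$. So the vectors $u$ whose gadgets have the profile $(1,u,0)$ sum to $u^*$.

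Conversely, given vectors that sum to $u^*$, use the profile $(1,u,0)$ in their gadgets, the other optimal profile in the remaining vector gadgets, and the optimal profile in all padding gadgets. Every agent then has dissatisfaction exactly $d$.\qed
\end{proof}

\section{Conclusion}

Under the pw-SETH for randomized algorithms, we have determined the optimal base of both dissatisfaction problems for every fixed number $k\ge2$ of agents and a given decomposition. It is $(3^k-1)/2$ for the treewidth of the union graph and $3^k-1-k2^{k-1}$ for the clique-width of the instance.
Assuming FPT${}\ne{}$W[1], the latter parameter cannot be replaced by the clique-width of the union graph, and {\MINMAX} is not fixed-parameter tractable in $k+t$.

Some questions remain. Our deterministic algorithm for treewidth attains the optimal base only for two agents. Can a deterministic algorithm reach the base $13$ instead of $14$ for three agents, and $\tau_k$ in general?
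And how fast must the degree of the polynomial for {\MINMAX} grow with $k$ when the treewidth is bounded?

\end{document}
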